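# Entrywise Lower Bounds for Joint Partial Regression under Any Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint partial regression estimates a partial correlation matrix with $s$ edges at the Frobenius rate $\sqrt{s\log(p)/n}$. We show that this rate cannot be improved even for a single entry, and that changing the penalty does not help. We construct Gaussian models with degree at most $s^\epsilon$ and condition number arbitrarily close to one, in which one zero partial correlation receives a constant fraction of the total error. The result covers the lasso, SCAD, MCP and the $\ell_0$ penalty, edge-specific weights of bounded ratio, and every tuning that attains the Frobenius rate. The joint estimate can be inconsistent while the separate regressions that initialize it are accurate. An upper bound shows that polynomial degree is necessary for the full effect when $p=o(n)$.

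*Keywords:* Partial correlation, Gaussian graphical models, non-convex penalties, lower bounds.

## 1 Introduction

A partial correlation network is usually read one edge at a time, starting with the largest. It therefore matters how the estimation error is distributed over the entries. Erickson and Rydén (2025) proposed *joint partial regression*, which runs one lasso regression per feature and then refits all regressions together, constraining the implied precision matrix to be symmetric and positive semi-definite. For $n$ observations of $p$ features, and a network with $s$ edges and degree $d$, they prove that with high probability

$$\|\widehat Q-Q^\star\|_{\rm F}\le C_1\sqrt{s\log(p)/n}.$$

They assume sub-Gaussian data, eigenvalues bounded away from zero and infinity, $p/n$ bounded below one, and $d\sqrt{\log(p)/n}$ bounded.

Each initial regression has error of order $\sqrt{d\log(p)/n}$. One might expect the joint fit to inherit this entrywise accuracy, at least with a penalty that does not shrink large coefficients. We show that it does not.

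**Related work.** The regression approach to graphical models goes back to Meinshausen and Bühlmann (2006). For Gaussian data under the assumptions above, the pairwise regressions of Ren et al. (2015) estimate all entries to within order $\sqrt{\log(p)/n}$. Thresholding them attains the Frobenius rate too, so the two goals are compatible.

Methods that tie the regressions together include SPACE (Peng et al., 2009), CONCORD (Khare et al., 2015), the D-trace estimator (Zhang and Zou, 2014) and the $\ell_0$-penalized pseudo-likelihood of Behdin et al. (2023). Entrywise bounds for jointly fitted $\ell_1$ estimators typically use an irrepresentability condition (Ravikumar et al., 2011). Without it, the total number of edges enters the analysis in place of the degree; see Janková and van de Geer (2018). Non-convex penalties can remove that condition when all edges are sufficiently strong (Loh and Wainwright, 2017).

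On the negative side, Meinshausen (2008) showed that the graphical lasso can select a false edge, and Heinävaara et al. (2016) exhibited severe failures of $\ell_1$ methods under nearly linear dependence. The closest result in scope is that of Zhang et al. (2017), who bound from below the prediction error of regression with any coordinate-separable penalty. They use an ill-conditioned design and show that a bad local minimum exists. Our design is almost orthogonal, and every coordinatewise minimum is bad.

**Contributions.**

- We construct a model on which every penalized joint fit in a broad class has a spurious entry of order $\sqrt{s\log(p)/n}$, although $d\le s^\epsilon$. With polylogarithmic degree, the spurious entry can still be of order $s^{1/2-\epsilon}\sqrt{\log(p)/n}$.
- We remove the restriction on the penalty level. On suitable models, every such fit that has an accurate diagonal and attains the Frobenius rate has the spurious entry.
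- We prove that the entrywise error is of smaller order than the Frobenius rate when $d=s^{o(1)}$ and $p=o(n)$.

**Notation.** The spectral norm is $\|\cdot\|_2$ and the largest absolute entry is $\|\cdot\|_{\max}$. We put $\operatorname{sym}(D)=(D+D^\top)/2$ and $\lambda_n=\sqrt{\log(p)/n}$. Absolute values, quotients and the relation $\le$ act entrywise on matrices. The function $\operatorname{card}$ counts the elements of a set or the non-zero entries of a vector. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

## 2 Joint partial regression and thresholding

Let $X\in\mathbf R^{n\times p}$ have i.i.d. mean-zero rows with covariance $\Sigma^\star=(\Omega^\star)^{-1}$, and put $S=X^\top X/n$. A symmetric matrix $\Omega$ with positive diagonal has partial correlations $Q_{jk}=-\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$.

By a *concave penalty* we mean a concave non-decreasing function $P$ on $[0,\infty)$ with $P(0)=0$. Given such penalties $P_{jk}$, consider the program

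$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{j=1}^p\Big(\frac1{2n}\|X_j-X_{\setminus j}\theta_j\|_2^2+\sum_{k\ne j}P_{jk}(|\theta_{jk}|)\Big)\\
\text{subject to}&\Omega_{jj}=1/\hat\tau_j^2,\quad \Omega_{\setminus j,j}=-\theta_j/\hat\tau_j^2,\quad \Omega=\Omega^\top\succeq0 .
\end{array}\tag{1}
$$

Here $\hat\tau_j^2$ is the mean squared residual obtained by minimizing the $j$-th summand on its own. The method of Erickson and Rydén is the case $P_{jk}(u)=\lambda u$, and their experiments use $P_{jk}(u)=\lambda_ju$.

The quadratic part of (1) equals $\frac12\sum_jw_j\Omega_j^\top S\Omega_j$, where $\Omega_j$ is the $j$-th column, $w_j=\Omega_{jj}^{-a}$ and $a=2$. We allow any $a\in[0,2]$. The choice $a=1$ gives the quadratic part of the Gaussian pseudo-likelihood, and $a=0$ that of CONCORD and D-trace.

Let $W=\operatorname{diag}(w)$. Minimizing the quadratic part over the single parameter $\Omega_{jk}=\Omega_{kj}$ gives

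$$
y_{jk}=\Omega_{jk}-\frac{G_{jk}}{q_{jk}},\qquad G=\operatorname{sym}(S\Omega W),\qquad q_{jk}=\frac{w_kS_{jj}+w_jS_{kk}}2. \tag{2}
$$

**Definition 2.1.** Let $\lambda\ge0$ and $\Lambda\ge1$. A number $\omega$ is a *$(\lambda,\Lambda)$-thresholding* of $y$ if

$$|\omega|\le|y|,\qquad \omega=0\ \text{ whenever }|y|<\lambda,\qquad|\omega-y|\le\Lambda\lambda .$$

A symmetric matrix $\Omega$ with positive diagonal is *$(\lambda,\Lambda)$-stationary* if $\Omega_{jk}$ is a $(\lambda,\Lambda)$-thresholding of $y_{jk}$ for all $j\ne k$.

For $\Lambda=1$ these are essentially the generalized thresholding conditions of Rothman et al. (2009). The definition names no penalty, so a statement about all stationary matrices also covers penalties chosen after seeing the data.

Following Zhang and Zhang (2012), define the *level* of a penalty as

$$\operatorname{lev}(P)=\inf_{u>0}\,\{u/2+P(u)/u\}.$$

The lasso, SCAD and MCP with parameter $\lambda$ have level $\lambda$, as does the $\ell_0$ penalty $(\lambda^2/2)\mathbf 1(u>0)$.

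**Lemma 2.2.** *Let $P,P'$ be concave penalties with levels in $[2\lambda,\Lambda\lambda/4]$, and let $q,t,t'\in[0.9,1.1]$. Every minimizer of $q(\omega-y)^2+P(t|\omega|)+P'(t'|\omega|)$ is a $(\lambda,\Lambda)$-thresholding of $y$.*

In our models all $q_{jk}$ and $\hat\tau_j^2$ are close to one. The lemma then shows that every coordinatewise minimizer of the objective in (1), over symmetric matrices with the given diagonal, is stationary. For a common penalty of any level one can take $\Lambda=8$.

## 3 Proposed construction

The model has a depth $L\ge4$, which is even, a power of two $m$, and a power $b\ge m^{33}$ of $m$. It is built for a given $\lambda>0$. We put

$$r=b/m^3,\qquad s_0=b^{L+3},\qquad\delta=m^{-13L}.$$

### 3.1 A layered network

**Mixing matrix.** Write $b=m^{\nu+1}$ and let $\mathcal I=\mathbb F_m^\nu\times\mathbb F_m$. We call the sets $\{u\}\times\mathbb F_m$ *fibers*. Partition $\mathcal I$ into $r$ *groups*, each a union of $m^2$ fibers. We use the centered point–hyperplane incidence matrix

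$$M_{(u,\alpha),(v,\alpha')}=m\,\mathbf 1\big(\langle u,v\rangle+\alpha+\alpha'=0\big)-1 .$$

It is symmetric. On every fiber, each row has one entry $m-1$ and all others $-1$, and therefore sums to zero. Two distinct rows share no large entry if they belong to the same fiber, and $b/m^2$ large entries otherwise. Hence

$$MM^\top=mb\,\Pi,\qquad\textstyle\sum_i|M_{xi}|\le2b, \tag{3}$$

where $\Pi$ is the orthogonal projection that subtracts the mean on each fiber.

**Layers.** For $0\le t\le L+1$, layer $V_t$ consists of the nodes

$$(z,x,i_t,\dots,i_L),\qquad z\in\{1,\dots,r\}^{\lfloor t/2\rfloor},\quad x,i_t,\dots,i_L\in\mathcal I .$$

For $0\le t\le L-1$, the matrix $A$ maps functions on $V_t$ to functions on $V_{t+2}$ by

$$
(Af)\big((z,g),x',i_{t+2},\dots,i_L\big)=\frac1{bm^2}\sum_{x\in\text{group }g}\ \sum_{i_t,i_{t+1}}M_{x'i_{t+1}}\,f(z,x,i_t,\dots,i_L). \tag{4}
$$

All other entries of $A$ are zero.

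**Weak edges.** A node of $V_{t+1}$ and a node of $V_t$ are *aligned* if they have the same $i_{t+1},\dots,i_L$. Let $\mathcal S_t$ be the set of these unordered pairs, for $0\le t\le L$. Then $\operatorname{card}\mathcal S_t=s_0m^{-3t}$, and $\mathcal S_L$ contains all pairs between the last two layers. Let $\Gamma_0$ be the adjacency matrix of $\mathcal S_0$.

**Trees.** Attach a tree of height $h=L/2+1$ to $V_L$, and a second one to $V_{L+1}$. Generation $0$ is the layer itself. For $1\le k\le h$, generation $k$ is a new copy of $\{1,\dots,r\}^{h-k}$. The parent of a layer node is its word $z$, and the parent of a word is obtained by deleting its last letter.

Let $B$ be the symmetric matrix that gives each tree edge the weight $(\text{number of children of the parent})^{-1/2}$. Label the two roots $1$ and $2$. The layers and trees form the *core*. Adding isolated nodes brings the total to $p$.

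**Precision matrix.** Let $\eta\in(0,2/m)$ solve $\eta/(1-\eta^2)=2/m$. With $\beta=m^{-6}$ and $\mu=\lambda/16$, set

$$\Omega^\star=I+\eta(A+A^\top)+\beta B-\mu\Gamma_0 . \tag{5}$$

This matrix has unit diagonal, and $Q^\star_{12}=0$. Since $\operatorname{card}V_t\le b^{L+2-t/2}$, the core has at most $2b^{L+2}$ nodes. The matrix $A$ has at most $b$ non-zero entries per column and $m^3b^2$ per row. It follows that

$$s_0\le s\le3s_0,\qquad b^2\le d\le b^3 .$$

By (3), $AA^\top$ is an orthogonal projection whose non-zero blocks equal $\Pi$. Also $A^2=0$, because the output of (4) sums to zero over each fiber of $x'$. Thus $(A+A^\top)^3=A+A^\top$, and $\|A+A^\top\|_2\le1$. The non-zero rows of the child-to-parent part of $B$ are orthonormal, so $\|B\|_2\le2$. When $\lambda\sqrt{s_0}\le\delta$, we obtain $\|\Omega^\star-I\|_2\le3/m$.

### 3.2 Propagation of the error

We describe the mechanism informally. The edges in $\mathcal S_0$ lie below the threshold and are omitted. Through $A$, this omission perturbs the values $y_{jk}$ on $\mathcal S_1$ by about $\mu M$.

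That pattern has mean zero, so the sum in (4) would annihilate it. However, its positive entries are far above the threshold and its negative entries are below it. Every thresholding rule keeps the former and deletes the latter. What remains has mean about $\mu$, and the step repeats on $\mathcal S_2$.

Successive steps act on alternate ends of a pair, which is where symmetry is used. After $L$ steps the error has positive mean on a complete bipartite block. The trees then collect that block into the entry $(1,2)$.

## 4 Theoretical results

Throughout, $C_0$ is a sufficiently large absolute constant. Our first assumption makes the large entries of $M$ dominate the shrinkage accumulated over all layers.

**Assumption 4.1.** The parameters are as in §3, with $m\ge C_0\Lambda L$.

Increasing $m$ brings the eigenvalues of $\Omega^\star$ as close to one as desired. The second assumption places the threshold above the noise.

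**Assumption 4.2.** The rows of $X$ are i.i.d. centered Gaussian with precision matrix (5), and

$$2b^{L+2}\le p\le\delta^3n,\qquad C_0\lambda_n\le\lambda\le\delta/\sqrt{s_0}.$$

These conditions imply all three assumptions of Erickson and Rydén.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, the following hold with probability at least $1-1/p$.*

*(a) Every $(\lambda,\Lambda)$-stationary matrix $\widehat\Omega$ with $\max_j|\widehat\Omega_{jj}-1|\le\Lambda\lambda$ satisfies*

$$\delta\lambda\sqrt s\ \le\ |\widehat Q_{12}-Q^\star_{12}|\ \le\ \|\widehat Q-Q^\star\|_{\rm F}\ \le\ C\Lambda\lambda\sqrt s .$$

*(b) For all concave penalties $P_{jk}$ with levels in $[2\lambda,\Lambda\lambda/4]$, every solution of (1) satisfies the hypotheses of (a). The separate regressions of the first stage satisfy $\max_j\|\hat\theta_j-\theta_j^\star\|_2\le4\Lambda\lambda\sqrt d$, where $\theta_j^\star=-\Omega^\star_{\setminus j,j}$.*

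The factor $\delta$ does not depend on $b$. For fixed $L$ and $m$, one entry therefore carries a constant fraction of the Frobenius error as the network grows.

**Corollary 4.2.** *Fix $\epsilon\in(0,1/2)$, $\kappa>1$ and $\Lambda\ge1$, and let $\lambda=c_0\lambda_n$ for a fixed $c_0\ge C_0$. Each statement below holds along a sequence of Gaussian models with $s\to\infty$ and eigenvalues in $[1/\kappa,\kappa]$. It holds with probability tending to one, for all matrices in Theorem 4.1(a).*

*(i) $d\le s^\epsilon$, $s\asymp n/\log n$, $p=o(n)$, and $|\widehat Q_{12}-Q^\star_{12}|$ is bounded away from zero.*

*(ii) $d\le(\log s)^{C/\epsilon}$ and $|\widehat Q_{12}-Q^\star_{12}|\ge\lambda s^{1/2-\epsilon}$.*

In case (i) the joint fit is inconsistent entrywise, and hence in the spectral norm, although $d\lambda_n\to0$. Its own first stage is consistent entrywise, and so is the unregularized inverse of $S$.

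We next let the level be arbitrary, and ask only that the estimate is as accurate as the method is designed to be:

$$\max_j|\widehat\Omega_{jj}-\Omega^\star_{jj}|\le C_1\lambda_n,\qquad\|\widehat Q-Q^\star\|_{\rm F}\le C_1\lambda_n\sqrt s . \tag{6}$$

**Theorem 4.3.** *For all $\epsilon>0$, $\kappa>1$ and $\Lambda,C_1\ge1$, there are $c>0$ and a sequence of Gaussian models with eigenvalues in $[1/\kappa,\kappa]$ and*

$$n\to\infty,\quad p=o(n),\quad s\ge n^c,\quad d\le s^\epsilon,\quad d\lambda_n\to0,\quad Q^\star_{12}=0,$$

*for which the following has probability tending to one. Every matrix that satisfies (6) and is $(\lambda,\Lambda)$-stationary for some $\lambda\ge0$ has*

$$|\widehat Q_{12}|\ge c\sqrt{s\log(p)/n}.$$

This applies even if the shape and level of the penalty are chosen with knowledge of $\Omega^\star$. Our last result shows that the polynomial degree cannot be dispensed with.

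**Theorem 4.4.** *Let the rows of $X$ be i.i.d. and centered, with sub-Gaussian norm at most $K$ and covariance eigenvalues in $[1/\kappa,\kappa]$. Let $s\ge1$ and $p\le n$. There are $C,c,n_0>0$, depending only on $K,\kappa,C_1$, such that for $n\ge n_0$ the following has probability at least $1-1/p$. Every $(\lambda,\Lambda)$-stationary matrix with $\Lambda\lambda\le C_1\lambda_n$ that satisfies (6) has*

$$\|\widehat Q-Q^\star\|_{\max}\le C\sqrt{\frac{s\log p}n}\left(s^{-c/\log(d+1)}+\sqrt{\frac pn}\right).$$

In our construction $L\asymp\log s/\log d$. For fixed $\Lambda$ and $\kappa$, and apart from the term $\sqrt{p/n}$, the worst-case fraction of the Frobenius rate on one entry thus lies between $e^{-C'L\log L}$ and $e^{-c'L}$, up to constants.

## 5 Discussion

The bound of Erickson and Rydén gives the right worst-case order for a single entry as soon as the degree may be a small power of the number of edges. The loss comes from combining thresholding with the symmetry constraint. The same penalties are accurate in separate regressions, and the semi-definite constraint is inactive in Theorem 4.1.

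The results have limits. The constants are very unfavorable and the models are too large to simulate, so they restrict possible theorems and do not predict behavior at moderate sizes. The models contain edges below the threshold, and so do not conflict with guarantees that assume a minimum edge strength. Some bound on $\Lambda$ is needed, since an oracle could leave exactly the true edges unpenalized. We have not closed the factor $\log L$ between the two exponents, and we have treated only the quadratic loss.

## Supplementary material: proofs of the theoretical results

Put $E=S-\Sigma^\star$. We use two standard consequences of Bernstein's inequality (Vershynin, 2018, §§2.8 and 4.6). For sub-Gaussian norm at most $K$, fixed unit vectors $u,v$, $0<t\le n$ and $p\le n$,

$$
\mathbb P\big(|u^\top Ev|>CK^2\sqrt{t/n}\big)\le2e^{-t},\qquad\mathbb P\big(\|E\|_2>CK^2\sqrt{p/n}\big)\le e^{-2p}. \tag{7}
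$$

No constant $C$ below depends on $C_0$, so $C/m$ is as small as required.

### A.1 Thresholding and the stationarity equation

*Proof of Lemma 2.2.* First let $\omega$ minimize $\frac12(\omega-y)^2+P(|\omega|)$. Monotonicity gives $|\omega|\le|y|$. If $\omega\ne0$, comparison with zero gives $|y|\ge\operatorname{lev}(P)$. Comparison with $\omega\pm u$ and subadditivity give $|\omega-y|\le u/2+P(u)/u$ for all $u>0$. So $\omega$ is a $(\operatorname{lev}(P),1)$-thresholding of $y$.

We apply this to $\widetilde P(u)=(P(tu)+P'(t'u))/(2q)$, and show that its level lies in $[\lambda,\Lambda\lambda]$. The lower bound follows by averaging

$$u/2+P(tu)/(qu)\ge0.8\operatorname{lev}(P)$$

with the same inequality for $P'$. For the upper bound, $P(u)\le P(u_0)\max(1,u/u_0)$ for all $u_0>0$. Letting $u_0$ approach the infimum that defines $\ell=\operatorname{lev}(P)$ gives $P(u)\le\ell\max(2\ell,u)$. At $u=\Lambda\lambda/4$ we get $\widetilde P(u)\le3u^2$, so $\operatorname{lev}(\widetilde P)\le4u$. ∎

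**Lemma A.1.** *Let the vector $\omega$ be a coordinatewise $(\lambda,\Lambda)$-thresholding of $y=\theta+\xi+\zeta$, where $\|\xi\|_{\max}\le\lambda/2$. If $\theta_k=0$ and $\omega_k\neq0$, then $2|\zeta_k|\ge\max(\lambda,|\omega_k|)$. Moreover,*

$$\|\omega-\theta\|_2\le2\|\zeta\|_2+2\Lambda\lambda\sqrt{\operatorname{card}\theta}.$$

*Proof.* In the first case $|y_k|\ge\lambda$, so $|\zeta_k|\ge|y_k|/2$. On the support of $\theta$, use $|\omega_k-\theta_k|\le\Lambda\lambda+\lambda/2+|\zeta_k|$. ∎

Write an estimate as $\widehat\Omega=\Omega^\star+\Delta+\Xi$, where $\Xi$ is diagonal and $\Delta$ has zero diagonal. Expanding (2) gives, off the diagonal,

$$G=N+\operatorname{sym}(S\Delta W+\Sigma^\star\Xi W),\qquad N=\operatorname{sym}\big((E\Omega^\star+E\Xi)W\big). \tag{8}$$

In the lower bounds, $\Omega^\star$ has unit diagonal and we will have

$$\|\Omega^\star-I\|_2\le3/m,\qquad\|E\|_2\le\delta,\qquad\|\Xi\|_2\le\delta. \tag{9}$$

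Then $\|S-I\|_2$, $\|W-I\|_2$ and all $|q_{jk}-1|$ are at most $C/m$. Also $\|\Sigma^\star-I\|_{\rm F}\le2\|\Omega^\star-I\|_{\rm F}\le C\sqrt s/m$. By (8), off the diagonal,

$$y=\Omega^\star-N/q+\zeta,\qquad\|\zeta\|_{\rm F}\le\tfrac14\|\Delta\|_{\rm F}+\|\Xi\|_2\sqrt s. \tag{10}$$

### A.2 The layers

Let $\Sigma_0=(I+\eta(A+A^\top))^{-1}$ and $H_0D=\operatorname{sym}(\Sigma_0D)$. Since $A^2=0$ and $(A+A^\top)^3=A+A^\top$, multiplication verifies that

$$\Sigma_0=I-\frac2m(A+A^\top)+\frac{2\eta}m(AA^\top+A^\top A). \tag{11}$$

For aligned $u\in V_{t+1}$ and $v\in V_t$ with $t\ge1$, write $M[u,v]=M_{x(u),i_t(v)}$. Let $\mathcal A_t\subset\mathcal S_t$ consist of the pairs with $M[u,v]=m-1$. They form a fraction $1/m$ of $\mathcal S_t$. Put $\mathcal A=\bigcup_{t\ge1}\mathcal A_t$. Let $\Gamma$ be the symmetric matrix equal to $1$ on $\mathcal S_0$, to $m$ on $\mathcal A$, and to zero elsewhere.

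**Lemma A.2.** *Under Assumption 4.1, let $Y$ be symmetric with $\|Y\|_{\max}\le32\Lambda\mu$. There is a symmetric $\widetilde\Delta$ such that*

*(i) $\widetilde\Delta=\mu$ on $\mathcal S_0$, and $\frac12\mu\Gamma\le\widetilde\Delta\le\frac32\mu\Gamma$ everywhere;*

*(ii) $H_0\widetilde\Delta=Y$ on $\mathcal A$, and $|H_0\widetilde\Delta|\le3\mu$ elsewhere.*

*Proof.* Let $D$ be symmetric with $|D|\le\Gamma$, and let $v\in V_t$. The entry $(AD)_{uv}$ vanishes unless $u\in V_{t+3}$, or $t\ge1$ and $u\in V_{t+1}$.

If $u\in V_{t+3}$, alignment with $v$ fixes every summation index in (4) except $x$. At most $m^3$ terms remain, each of size at most $1/b$. So $|(AD)_{uv}|\le1$.

If $u\in V_{t+1}$, the sum runs over $w\in V_{t-1}$, and alignment with $v$ fixes $i_t(w),\dots,i_L(w)$. The entry vanishes unless $u$ and $v$ are aligned. In that case

$$(AD)_{uv}=m\,M[u,v]\,\overline D_{uv},$$

where $\overline D_{uv}$ is the average of $D_{wv}$ over the $m^3b$ choices of $x(w)$ and $i_{t-1}(w)$. Averaging over $i_{t-1}(w)$ shows that $\overline\Gamma_{uv}=1$. In particular, $\|AD\|_{\max}\le m^2$.

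By (3), the absolute row sums of $A^\top$ are at most $2/m^2$, and those of $AA^\top$ are at most $2$. Hence the entries of $A^\top D$, $AA^\top D$ and $A^\top AD$ are bounded by $2/m$, $2m$ and $2$. Substitution in (11) yields

$$H_0D=D-\mathcal FD+\mathcal ED,\qquad\|\mathcal ED\|_{\max}\le10/m+12/m^2\le1. \tag{12}$$

Here $\mathcal F$ and $\mathcal E$ are linear, and $\mathcal FD$ is the symmetric matrix equal to $M[u,v]\overline D_{uv}$ on $\mathcal S_1\cup\dots\cup\mathcal S_L$ and zero elsewhere.

Now consider the box of symmetric matrices $D$ that equal $\mu$ on $\mathcal S_0$, vanish outside $\mathcal S_0\cup\mathcal A$, and satisfy $|D/(\mu m)-1|\le t/(2L)$ on each $\mathcal A_t$. Replace the entries of such a $D$ on $\mathcal A$ by those of $D-H_0D+Y$, and call the result $D'$. On $\mathcal A_t$ we have $|\overline D_{uv}/\mu-1|\le(t-1)/(2L)$. By (12),

$$\Big|\frac{D'_{uv}}{\mu m}-1\Big|\le\frac{t-1}{2L}+\frac{1+3/2+32\Lambda}m\le\frac t{2L}.$$

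So the box is mapped continuously into itself, and Brouwer's theorem gives a fixed point $\widetilde\Delta$. It satisfies (i) and the equation in (ii).

Outside $\mathcal A$, the matrix $\widetilde\Delta-\mathcal F\widetilde\Delta$ equals $\mu$ on $\mathcal S_0$. It is at most $3\mu/2$ in size on $\mathcal S_t\setminus\mathcal A_t$, where $M[u,v]=-1$, and is zero elsewhere. Since $|\mathcal E\widetilde\Delta|\le3\mu/2$, the bound in (ii) follows. ∎

### A.3 The trees

**Lemma A.3.** *Let $h\ge2$ and $0<\beta\le1/4$. Let $J$ be the tridiagonal matrix indexed by $0,\dots,h$, with diagonal entries $1$ and adjacent entries $\beta$. If $\frac12(J^{-1}F+FJ^{-1})=F'$, then $F_{hh}=\sum_{k,l}\pi_{kl}F'_{kl}$, with coefficients that depend only on $J$ and satisfy*

$$\pi_{00}\ge(\beta/2)^{2h},\qquad|\pi_{kl}|\le(5/\beta^2)^{k+l}\pi_{00},\qquad\|\pi\|_{\rm F}\le2 .$$

*Proof.* The eigenvalues of $J$ lie in $[1/2,3/2]$. Thus $\|F\|_{\rm F}\le2\|F'\|_{\rm F}$, which gives the last bound. The equation is equivalent to $JF+FJ=2JF'J$, so

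$$F=2\int_0^\infty Je^{-tJ}F'Je^{-tJ}\,dt .$$

With $g_k(t)=(Je^{-tJ})_{kh}$, we get $\pi_{kl}=2\langle g_k,g_l\rangle$ in $L^2(0,\infty)$.

By Cramer's rule and Hadamard's inequality,

$$\Big|\int_0^\infty e^{-t}g_0(t)\,dt\Big|=\big|((I+J)^{-1})_{0h}\big|=\frac{\beta^h}{\det(I+J)}\ge\frac{\beta^h}{2^{h+1}} .$$

Cauchy–Schwarz gives $\|g_0\|\ge(\beta/2)^h/\sqrt2$, which is the bound on $\pi_{00}$.

Since $J$ is tridiagonal, $g_0^{(i)}(0)=0$ for $i\le h-2$. Integration by parts gives $\|g_0^{(i)}\|^2\le\|g_0^{(i-1)}\|\,\|g_0^{(i+1)}\|$ for $1\le i\le h-1$. Moreover,

$$\|g_0^{(h)}\|^2\le\tfrac12(J^{2h+1})_{hh}\le(3/2)^{2h}\le(4/\beta)^{2h}\|g_0\|^2 .$$

By log-convexity, $\|g_0^{(i)}\|\le(4/\beta)^i\|g_0\|$ for all $i\le h$.

Finally, $g'=-Jg$ means that $g_{k+1}=-(g_k'+g_k)/\beta-g_{k-1}$, with $g_{-1}=0$. Induction on $k$ gives

$$\|g_k^{(i)}\|\le(5/\beta^2)^k(4/\beta)^i\|g_0\|\qquad(i+k\le h).$$

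Take $i=0$ and apply Cauchy–Schwarz. ∎

### A.4 A deterministic lower bound

Split the core into two sides: the even layers with the tree on $V_L$, and the odd layers with the tree on $V_{L+1}$. A *cross pair* has one node on each side. We write $D_\times$ for $D$ with all other entries set to zero.

**Proposition A.4.** *Let Assumption 4.1 hold, with $\lambda\sqrt{s_0}\le\delta$. Let $\Omega^\star$ be given by (5), possibly with further edges among the nodes outside the core. Suppose that $\widehat\Omega$ is $(\lambda,\Lambda)$-stationary, that (9) holds, and that $\|\Delta\|_{\rm F}\le m\lambda\sqrt{s_0}$. Suppose also that $|E|$ and $|E\Omega^\star|$ are at most $\lambda/10$ on cross pairs. Then $|\widehat Q_{12}|\ge2\delta\lambda\sqrt{s_0}$.*

*Proof.* Put $\sigma=\mu\sqrt{\operatorname{card}\mathcal S_L}=\mu m^{-3L/2}\sqrt{s_0}$.

**Linearization.** Let $\Sigma_1=(\Omega^\star+\mu\Gamma_0)^{-1}$ and $H_1D=\operatorname{sym}(\Sigma_1D)$. The matrix $\Sigma_1$ is block diagonal with respect to the two sides and the remaining nodes. Also $\|\Sigma^\star-\Sigma_1\|_{\rm F}\le4\mu\|\Gamma_0\|_{\rm F}\le\lambda\sqrt{s_0}$. By (8),

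$$Y:=(G-N)_\times=H_1\Delta_\times+R, \tag{13}$$

where $R=\operatorname{sym}\big(S\Delta W-\Sigma_1\Delta+(\Sigma^\star-\Sigma_1)\Xi W\big)_\times$. Since $\|S-\Sigma_1\|_2$ and $\|W-I\|_2$ are at most $C\delta$,

$$\|R\|_{\rm F}\le C\delta m\lambda\sqrt{s_0}\le m^{-11L}\sigma .$$

On cross pairs $|N|\le\lambda/8$, and stationarity gives $|G|\le q\Lambda\lambda$. Hence $\|Y\|_{\max}\le2\Lambda\lambda=32\Lambda\mu$. Let $\widetilde\Delta$ be the matrix that Lemma A.2 gives for this $Y$.

**Comparison with $\widetilde\Delta$.** This step is a variant of the primal–dual witness argument (Wainwright, 2009). Put $D=\Delta_\times-\widetilde\Delta$ and

$$Z=Y-H_0\widetilde\Delta=H_1D+R',\qquad R'=R+(H_1-H_0)\widetilde\Delta .$$

We have $(\Sigma_1-\Sigma_0)\widetilde\Delta=-\beta\Sigma_1B\Sigma_0\widetilde\Delta$. By (11), this product involves only the rows of $\widetilde\Delta$ in layers $L-2$ and above. Their entries lie in the sets $\mathcal A_t$ with $t\ge L-3$, so their sum of squares is at most $C\mu^2m\operatorname{card}\mathcal S_{L-3}=Cm^{10}\sigma^2$. As $\beta=m^{-6}$, we get $\|R'\|_{\rm F}\le C\sigma/m$.

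On a cross pair outside $\mathcal A$ we have $\widetilde\Delta=-\Omega^\star$, and so $D=\widehat\Omega$. There

$$y=(D-Z/q)-(N+H_0\widetilde\Delta)/q .$$

The last term has size at most $(\lambda/8+3\mu)/q\le\lambda/2$. Lemma A.1 gives $|D|\le2|D-Z/q|$. The same inequality holds on $\mathcal A$, where $Z=0$. Since $\|\Sigma_1-I\|_2$ and $|q-1|$ are at most $C/m$,

$$\|D\|_{\rm F}\le2\|D-Z/q\|_{\rm F}\le\tfrac12\|D\|_{\rm F}+4\|R'\|_{\rm F}.$$

It follows that $\|Z\|_{\rm F}\le C\|R'\|_{\rm F}\le\sigma/4$.

**Collection by the trees.** Let $e_k$ and $e_k'$ be the indicator vectors of generation $k$ in the two trees, scaled to unit length. Both $A$ and $A^\top$ annihilate these vectors; for $A^\top$ and $k=0$ this is because the columns of $M$ sum to zero. Lemma A.2(i) therefore gives

$$e_0^\top Ye_0'=e_0^\top\widetilde\Delta e_0'+e_0^\top Ze_0'\ge\sigma/2-\sigma/4=\sigma/4 .$$

Each generation is smaller than the previous one by a factor of at least $r$. The entrywise bound on $Y$ thus gives $|e_k^\top Ye_l'|\le m\sigma r^{-(k+l)/2}$.

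The weights in $B$ satisfy $Be_k=e_{k-1}+e_{k+1}$, with $e_{-1}=e_{h+1}=0$. So $\Sigma_1$ acts as $J^{-1}$ on the span of the $e_k$, and likewise on that of the $e_k'$. By (13), Lemma A.3 applies to $F_{kl}=e_k^\top\Delta e_l'$ and $F'_{kl}=e_k^\top(Y-R)e_l'$.

We have $5/(\beta^2\sqrt r)\le m^{-2}$ and $\pi_{00}\ge(2m^6)^{-(L+2)}\ge m^{-10L}$. Hence

$$
\widehat\Omega_{12}=F_{hh}\ge\pi_{00}\,\sigma\Big(\frac14-m\sum_{(k,l)\ne(0,0)}m^{-2(k+l)}\Big)-2\|R\|_{\rm F}\ge\frac{m^{-10L}\sigma}8\ge4\delta\lambda\sqrt{s_0}.
$$

The diagonal of $\widehat\Omega$ is at most $2$, which completes the proof. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Apply (7) with $t=6\log p$. With probability at least $1-1/p$, we have $\|E\|_2\le\delta$, and all entries of $E$, $E\Omega^\star$ and $\Omega^\star E\Omega^\star$ are at most $\lambda/10$ in size. We work on this event.

**Part (a).** We have $\|\Xi\|_2\le\Lambda\lambda\le\delta$, so (9) holds, and $|N/q|\le\lambda/2$. Lemma A.1 and (10) give

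$$\|\Delta\|_{\rm F}\le\tfrac12\|\Delta\|_{\rm F}+2\Lambda\lambda\sqrt s+2\Lambda\lambda\sqrt{2s}.$$

Thus $\|\Delta\|_{\rm F}\le10\Lambda\lambda\sqrt s\le m\lambda\sqrt{s_0}$, and Proposition A.4 gives the lower bound. The upper bound follows from

$$|\widehat Q_{jk}-Q^\star_{jk}|\le C\big(|\Delta_{jk}|+\|\Xi\|_2|\Omega^\star_{jk}|\big),\qquad j\ne k. \tag{14}$$

The same estimates give $\|\widehat\Omega-I\|_2<1$, so $\widehat\Omega$ is positive definite.

**Part (b).** Fix $j$ and let $v=\hat\theta_j-\theta_j^\star$, extended by $v_j=0$. By Lemma 2.2 with $P=P'$ and $t=t'=1$, each $\hat\theta_{jk}$ is a $(\lambda,\Lambda)$-thresholding of

$$\theta^\star_{jk}+(E\Omega^\star)_{kj}/S_{kk}+\zeta_k,\qquad\zeta_k=v_k-(Sv)_k/S_{kk}.$$

Here $\|\zeta\|_2\le\|v\|_2/4$. Lemma A.1 gives $\|v\|_2\le4\Lambda\lambda\sqrt d$. It also bounds the number of false non-zero coordinates by $4\|\zeta\|_2^2/\lambda^2\le4\Lambda^2d$, so $\|v\|_1\le9\Lambda^2\lambda d$. Using $d\lambda\le\delta$, we get

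$$|\hat\tau_j^2-1|=\big|(\Omega^\star E\Omega^\star)_{jj}-2v^\top E\Omega^\star_j+v^\top Sv\big|\le\lambda/10+C\Lambda^2d\lambda^2\le\lambda/2 .$$

So the diagonal prescribed in (1) is within $\lambda$ of one.

Now drop semi-definiteness from (1), keeping symmetry. The relaxed problem has a minimizer, since $S\succ0$ and the penalties are non-negative and lower semi-continuous. Every minimizer is stationary by Lemma 2.2, and hence positive definite by the proof of (a). The two problems therefore have the same solutions. ∎

**The corollary.** For (i), fix an even $L\ge4$ with $3/(L+3)\le\epsilon$, fix $m$ large, and let $b\to\infty$. Take $p=s_0$ and $n=\lceil c_0^2\delta^{-2}s_0\log p\rceil$. Assumption 4.2 eventually holds and $\lambda\sqrt{s_0}\to\delta$, so the error is eventually at least $\delta^2/2$.

For (ii), let $L\to\infty$ and take the smallest admissible $m$. Put $b=m^k$ with $k=\lceil33/\epsilon\rceil$, let $p=s_0$, and choose $n$ large enough for Assumption 4.2. Then $\delta\ge s^{-\epsilon}$. Eventually $m\le\log s$, so $d\le(\log s)^{3k}$. ∎

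### A.6 Proof of Theorem 4.3

Let $C_2=11C_1+C$ with $C$ large, and put $\lambda'=\lambda_n/(2\Lambda)$ and $\Lambda'=2\Lambda^2C_2$. Fix $L$ as in Corollary 4.2(i). Fix $m\ge C_0\Lambda'L$ large enough for the eigenvalue bounds, and let $b\to\infty$. Take $p=s_0^{\,k_0}$ and $n=p^2$, where the integer $k_0\ge4$ is a sufficiently large multiple of $\Lambda^2$, rounded up.

Build (5) for $\lambda'$. Outside the core, add $s_0$ disjoint edges with entries $6C_1\lambda_n$. Then $s_0\le s\le4s_0$, and at least $p/2$ nodes remain isolated. Fix one isolated node $j_0$. With probability tending to one:

- $\|E\|_2\le\delta$, and all entries of $E$ and $E\Omega^\star$ are at most $C\lambda_n$ in size.
- On the core, which has at most $s_0$ nodes, these entries are at most $C\lambda_n/\sqrt{k_0}\le\lambda'/10$.
- At least $p^{1/3}$ isolated nodes $k\ne j_0$ have $|S_{j_0k}|\ge\lambda_n$.

The first two statements follow from (7). For the third, condition on $X_{j_0}$. The $S_{j_0k}$ are then independent centered Gaussians of variance $S_{j_0j_0}/n$. When $S_{j_0j_0}\ge0.9$ and $p$ is large, each exceeds $\lambda_n$ with probability at least $p^{-0.6}$.

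Let $\widehat\Omega$ be as in the theorem. Condition (9) holds for large $b$. For $j\ne k$,

$$|\Delta_{jk}|\le(1+\|\Xi\|_2)|\widehat Q_{jk}-Q^\star_{jk}|+\|\Xi\|_2|Q^\star_{jk}| .$$

Together with (6) and (10), this gives

$$\|\Delta\|_{\rm F}\le4C_1\lambda_n\sqrt{s_0},\qquad\|\zeta\|_{\rm F}\le3C_1\lambda_n\sqrt{s_0}.$$

On one of the $s_0$ added edges, both $|\Delta_{jk}|$ and $|\zeta_{jk}|$ are therefore at most $5C_1\lambda_n$. There $\widehat\Omega_{jk}\ne0$, so $\lambda\le|y_{jk}|\le C_2\lambda_n$.

Since $s_0\le p^{1/4}$, one of the pairs in the third statement has $|\Delta_{j_0k}|+|\zeta_{j_0k}|=o(\lambda_n)$, uniformly in $\widehat\Omega$. For that pair $N_{j_0k}/q_{j_0k}=(1+o(1))S_{j_0k}$. By (10),

$$\Lambda\lambda\ge|\widehat\Omega_{j_0k}-y_{j_0k}|\ge\lambda_n/2 .$$

We have shown that $\lambda\ge\lambda'$ and $\Lambda\lambda\le\Lambda'\lambda'$, so $\widehat\Omega$ is $(\lambda',\Lambda')$-stationary. Also $\|\Delta\|_{\rm F}\le m\lambda'\sqrt{s_0}$. Proposition A.4 gives $|\widehat Q_{12}|\ge\delta\lambda_n\sqrt s/(2\Lambda)$. Since $s\ge n^{1/(2k_0)}$, the theorem follows for small enough $c$. ∎

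### A.7 Proof of Theorem 4.4

Constants now depend on $K,\kappa,C_1$. By (7), with probability at least $1-1/p$ we have $\|E\|_2\le C\sqrt{p/n}$, and the entries of $E$ and $E\Omega^\star$ are at most $C\lambda_n$ in size. For $n\ge n_0$, condition (6) keeps the weights $w_j$ bounded away from zero and infinity, and gives $\|\Delta\|_{\rm F}\le C\lambda_n\sqrt s$.

On symmetric matrices with zero diagonal, let $\mathcal HD$ be the off-diagonal part of $\operatorname{sym}(\Sigma^\star DW)$. This operator is self-adjoint, and $\langle D,\mathcal HD\rangle=\|(\Sigma^\star)^{1/2}DW^{1/2}\|_{\rm F}^2$. So it and its inverse have norm at most $C$. By (8) and stationarity,

$$\mathcal H\Delta=Y+R,\qquad\|Y\|_{\max}\le C\lambda_n,\qquad\|R\|_{\rm F}\le C\sqrt{p/n}\,\|\Delta\|_{\rm F},$$

where $R$ is the off-diagonal part of $-\operatorname{sym}(E\Delta W)$.

Fix $j\ne k$. Let $U$ have entries $1/2$ at $(j,k)$ and $(k,j)$ and zeros elsewhere, and put $\Psi=\mathcal H^{-1}U$. Then $\Delta_{jk}=\langle\Psi,\mathcal H\Delta\rangle$. We show that $\Psi$ decays away from $j$ and $k$, using the conjugation method of Combes and Thomas (1973).

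Put $\rho=\lfloor\log s/(4\log(d+1))\rfloor$. Let $\phi(v)$ be the graph distance from $v$ to $\{j,k\}$, truncated at $\rho$, and let $\Phi=\operatorname{diag}(e^{\alpha\phi})$. The matrix $\Omega^\star$ is block tridiagonal with respect to the level sets of $\phi$, and its block subdiagonal has norm at most $\kappa$. For a small constant $\alpha>0$ we therefore have

$$\|\Phi\Omega^\star\Phi^{-1}-\Omega^\star\|_2\le4\kappa\alpha,\qquad\|\Phi\Sigma^\star\Phi^{-1}-\Sigma^\star\|_2\le C\alpha .$$

As $\Phi$ commutes with $W$, the operator $D\mapsto\Phi\,\mathcal H(\Phi^{-1}D\Phi^{-1})\,\Phi$ is within $C\alpha$ of $\mathcal H$. For small $\alpha$ its inverse has norm at most $C$. It maps $\Phi\Psi\Phi$ to $\Phi U\Phi=U$, so $\|\Phi\Psi\Phi\|_{\rm F}\le C$.

The set $\mathcal B=\{v:\phi(v)<\rho\}$ has at most $2(d+1)^\rho\le2s^{1/4}$ nodes. Outside $\mathcal B\times\mathcal B$, the Frobenius norm of $\Psi$ is at most $Ce^{-\alpha\rho}$. Splitting the inner product accordingly gives

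$$|\Delta_{jk}|\le C\big(\lambda_ns^{1/4}+\|R\|_{\rm F}+e^{-\alpha\rho}\|\Delta\|_{\rm F}\big)\le C\lambda_n\sqrt s\,\Big(s^{-c/\log(d+1)}+\sqrt{p/n}\Big).$$

Inequality (14), with a constant depending on $\kappa$, transfers this bound to $\widehat Q$. ∎
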